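\documentclass[a4paper,11pt]{article}
\usepackage[margin=1truein]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trank}{term-rank}
\DeclareMathOperator{\im}{im}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Finding Vanishing Pairs of Rank-1 Coefficient Mixed Matrices\\ by Adding One Coefficient at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural preprocessing of a differential-algebraic equation (DAE) breaks down when its system Jacobian is singular.
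Oki and Song (2024) treat such a DAE by approximating the Jacobian with a matrix $A=A_0+\alpha_1A_1+\dots+\alpha_mA_m$ in which $A_1,\dots,A_m$ have rank one.
Their main theorem states that, if this $n\times n$ matrix is singular, a certificate called a vanishing pair can be found in $O((n+m)^3\log(n+m))$ arithmetic operations.
Its proof depends on Soma's min-max formula and on Cunningham's matroid intersection algorithm.

We give a short proof that uses only elementary linear algebra.
Starting from $A_0$, we repeatedly add one of the matrices $A_i$.
Each addition either raises the rank or lowers the depth of the kernel in a descending chain of subspaces, and a dimension count limits the number of additions to $n(1+\ln n)$.
The final chain contains the certificate.
The proof works over any field and gives the bound $O(n(n+m)^2\log n)$, with Soma's formula as a by-product.
We also give a direct proof that a suitably triangular vanishing pair makes progress in regularizing a structurally nonsingular DAE.
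\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{differential-algebraic equation} (DAE) is a system
\begin{equation}\label{eq:dae}
  f(x(t),\dot x(t),\dots,x^{(k)}(t),t)=0
\end{equation}
of $n$ smooth equations in an unknown function $x:\R\to\R^n$.
Before such a system is integrated, it is commonly preprocessed by a structural method such as that of Pryce~\cite{pryce}.
These methods need a certain functional matrix, the \emph{system Jacobian}, to be nonsingular.
When it is singular, one looks for a certificate of this fact and uses the certificate to rewrite the DAE.

Oki and Song~\cite{os} obtain certificates without symbolic elimination.
They replace the functions in the Jacobian by symbols so as to get a \emph{rank-1 coefficient mixed matrix} (1CM-matrix)
\[
  A=A_0+\alpha_1A_1+\dots+\alpha_mA_m,\qquad \rank A_1=\dots=\rank A_m=1.
\]
The certificate is a \emph{vanishing pair}: nonsingular constant matrices $U,V$ such that $UAV$ has a zero submatrix whose numbers of rows and columns sum to more than $n$.
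Their main theorem~\cite[Theorem~4.6]{os} finds such a pair for every singular $n\times n$ 1CM-matrix in $O((n+m)^3\log(n+m))$ arithmetic operations.

The proof of that theorem has several layers.
The matrix $A$ is expanded into a layered mixed matrix of size $n+2m$.
The rank of the latter is governed by matroid intersection, and Cunningham's algorithm~\cite{cunningham}, with its analysis of shortest augmenting paths, supplies a dual solution in the required time.
Soma's min-max formula~\cite{soma} carries this solution back to $A$, and three eliminations turn it into $(U,V)$.
The earlier argument of Ivanyos, Karpinski, and Saxena~\cite{iks} avoids matroids, but it does not give the time bound; its cost is put at $O(n^5m)$ in~\cite{os}.

In this paper, we prove the theorem without an expanded matrix, a min-max theorem, or augmentation along a path.
To a numerical value $M$ of $A$ we attach a descending chain of subspaces, and we call the last position at which the chain contains $\ker M$ the \emph{depth} of $M$.
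The proof rests on two observations.
If the depth is finite, adding a single $A_i$ to $M$ raises the rank or lowers the depth (Lemma~\ref{lem:step}).
If the rank of $M$ falls short of $\rank A$ by $j\ge1$, the depth is less than $n/j$ (Lemma~\ref{lem:depth}).
Each addition is a rank-one update, so the total cost is $O(n(n+m)^2\log n)$, which is within the bound of~\cite{os}.

The pair we obtain has the triangular form that the application requires.
Our procedure differs from the algorithm of~\cite{os}, but it also yields the correctness of that algorithm and can replace its call to Cunningham's (Corollary~\ref{cor:os}).
Finally, we reprove the companion result~\cite[Theorem~4.8]{os}, which says that the rewritten DAE is an improvement (Theorem~\ref{thm:dae}).

\paragraph{Related Work.}
Vanishing pairs were shown to exist by Lov\'asz~\cite{lovasz} for $A_0=O$ and by Ivanyos, Karpinski, and Saxena~\cite{iks} in general.
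The latter proof is the closest to ours.
It finds a shortest product of coefficients that carries the kernel out of the image, and it adds all of the factors at once.
Our chain is the \emph{first Wong sequence}~\cite{wong}, in the generality introduced by Ivanyos, Karpinski, Qiao, and Santha~\cite{ikqs}.
Wong sequences are used to produce certificates of singularity in~\cite{fr,ikqs}, and they are evaluated through a pseudo-inverse in~\cite{ikqs}.
Lemma~\ref{lem:depth} and the harmonic sum derived from it are analogues of the path-length bounds of Hopcroft and Karp~\cite{hk} and Cunningham~\cite{cunningham}.
Bl\"aser, Jindal, and Pandey~\cite{bjp} use a bound of this kind for the second Wong sequence.

Local changes guided by a secondary potential appear in Geelen's completion algorithm for mixed matrices~\cite{geelen} and in the push-relabel algorithms of Frank and Mikl\'os~\cite{fm}.
Iwamasa~\cite{iwamasa} recently extended the existence theorem to low-rank coefficients and noncommutative rank, by maximizing the rank and then a secondary dimension.
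What we contribute is Lemma~\ref{lem:step}, in which one potential gives both existence and the time bound.
Our aim is simplicity: with fast matrix multiplication, linear matroid intersection has faster algorithms than Cunningham's, due to Gabow and Xu~\cite{gx} and Hamada~\cite{hamada}.

\paragraph{Organization.}
Sections~\ref{sec:structural} and~\ref{sec:regularization} recall the definitions concerning DAEs and 1CM-matrices.
Section~\ref{sec:proof} contains the theorems and their proofs, and Section~\ref{sec:conclusion} gives concluding remarks.

\paragraph{Notations.}
We assume $n\ge2$ and write $[n]=\{1,\dots,n\}$.
The identity matrix is $I_n$, and $\langle\cdots\rangle$ denotes linear span.
The submatrix of $A$ with rows $S$ and columns $T$ is $A[S,T]$, shortened to $A[T]$ if all rows are kept.
The annihilator of a subspace $Y$ is $Y^\perp=\{u\mid u^\top y=0\text{ for all }y\in Y\}$.
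A field operation or a zero test has unit cost.

\section{Structural Methods for DAEs}\label{sec:structural}

For the DAE~\eqref{eq:dae}, let $\sigma_f(i,j)$ be the largest $l$ with $\partial f_i/\partial x_j^{(l)}\not\equiv0$, or $-\infty$ if there is none.
Structural methods consider the problem
\[
  (\mathrm D_f):\quad \text{minimize }\sum_j q_j-\sum_i p_i\quad
  \text{subject to } p,q\in\Z_{\ge0}^n,\quad q_j-p_i\ge\sigma_f(i,j)\ \ (i,j\in[n]).
\]
Its infimum is denoted by $\hat\delta_f$, and the DAE is \emph{structurally nonsingular} if $\hat\delta_f>-\infty$.
The \emph{system Jacobian} at an optimal solution $(p,q)$ is
\[
  J=\bigl(\partial f_i/\partial x_j^{(q_j-p_i)}\bigr)_{ij},
\]
where an entry with $q_j<p_i$ is zero.

\section{Regularization with 1CM-Matrices}\label{sec:regularization}

In the combinatorial relaxation framework~\cite{murota}, a DAE with singular $J$ is replaced by an equivalent DAE with smaller $\hat\delta$, and this is repeated.
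The method of~\cite{os} carries out the replacement by means of the following objects.

\begin{definition}
A \emph{1CM-matrix} over a field $\F$ is a matrix $A=A_0+\sum_{i=1}^m\alpha_iA_i$, where the $\alpha_i$ are distinct indeterminates, $A_0\in\F^{n\times n}$, and $A_i=b_ic_i^\top$ with nonzero $b_i,c_i\in\F^n$ for $i\in[m]$.
Its rank is taken over $\F(\alpha_1,\dots,\alpha_m)$.
An \emph{evaluation} of $A$ is a matrix $A_0+\sum_i\lambda_iA_i$ with all $\lambda_i\in\F$.
\end{definition}

We put $B=(b_1\cdots b_m)$ and $C=(c_1\cdots c_m)$.
If the $A_i$ are given as matrices, these vectors can be read off in $O(n^2m)$ operations.

The \emph{term-rank} of a matrix is the largest number of nonzero entries in distinct rows and columns.
A pair $(U,V)$ of nonsingular constant matrices is a \emph{vanishing pair} of $A$ if $\trank UAV<n$.
This holds whenever $(UAV)[S,T]=O$ with $|S|+|T|>n$, since the remaining $2n-|S|-|T|$ rows and columns cover all nonzero entries.
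For $p,q\in\Z^n$, the pair is \emph{upper-triangular along} $(p,q)$ if $U_{ij}=0$ whenever $p_i>p_j$ and $V_{ij}=0$ whenever $q_i>q_j$.

The method first writes $J=A_0+\sum_ih_iA_i$ with functions $h_i$ and rank-one constant matrices $A_i$, and it replaces each $h_i$ by $\alpha_i$.
If the resulting matrix $A$ is singular, it finds a vanishing pair of $A$, which is then also one of $J$.
Lastly, it uses the pair to modify the DAE.
The first of these three steps is a heuristic, and we are concerned with the other two.

\section{Proposed Proof}\label{sec:proof}

\subsection{Overview}

We say that $A$ \emph{maps} a subspace $X\subseteq\F^n$ \emph{into} a subspace $Y\subseteq\F^n$ if $A_iX\subseteq Y$ for $i=0,1,\dots,m$.
In bases extending bases of $X$ and $Y$, the matrix $A$ then has $\dim X$ columns supported on $\dim Y$ rows.
Hence
\begin{equation}\label{eq:weak}
  \dim X-\dim Y\le n-\rank A.
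\end{equation}
Also, $\rank M\le\rank A$ for every evaluation $M$, because the minors of $M$ are values of the minors of $A$.
We shall construct $M$, $X$, and $Y$ for which both inequalities are tight.

For an evaluation $M$, define
\begin{equation}\label{eq:chain}
  X_0=\F^n,\qquad X_{s+1}=\{x\in\F^n\mid A_ix\in MX_s\text{ for all }i\in[m]\}.
\end{equation}
The rule is monotone in $X_s$, so $X_0\supseteq X_1\supseteq\cdots$.
Since $A_0=M-\sum_i\lambda_iA_i$ and $MX_{s+1}\subseteq MX_s$, we see that
\begin{equation}\label{eq:maps}
  A\text{ maps }X_{s+1}\text{ into }MX_s.
\end{equation}
The \emph{depth} of $M$ is
\[
  d(M)=\sup\{s\mid\ker M\subseteq X_s\}\in\Z_{\ge0}\cup\{\infty\}.
\]
If $d=d(M)$ is finite, then $\ker M\not\subseteq X_{d+1}$, so $A_i\ker M\not\subseteq MX_d$ for some $i\in[m]$.
Algorithm~\ref{alg:main} adds such an $A_i$ to $M$ for as long as there is one.

\begin{algorithm}[ht]
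\caption{Vanishing pair by successive additions}\label{alg:main}
\begin{algorithmic}[1]
\Require 1CM-matrix $A$ and $p,q\in\Z^n$
\State $M\gets A_0$
\While{$d=d(M)$ is finite}
  \State Choose $i\in[m]$ with $A_i\ker M\not\subseteq MX_d$, and set $M\gets M+A_i$
\EndWhile
\State $X\gets\bigcap_sX_s$, \ $Y\gets MX$
\State Extend echelon bases of $Y^\perp$ and $X$ to the rows of $U$ and the columns of $V$, respectively
\end{algorithmic}
\end{algorithm}

\subsection{Finding a Vanishing Pair}

\begin{theorem}\label{thm:main}
Let $A$ be an $n\times n$ 1CM-matrix with $m$ symbols over any field, and let $p,q\in\Z^n$.
In $O(n(n+m)^2\log n)$ operations, Algorithm~\ref{alg:main} finds nonsingular $U,V$, upper-triangular along $(p,q)$, and sets $S,T\subseteq[n]$ such that
\[
  (UAV)[S,T]=O,\qquad |S|+|T|=2n-\rank A.
\]
In particular, $(U,V)$ is a vanishing pair if $A$ is singular.
\end{theorem}

We prepare three lemmas.
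The first two bound the number of iterations, and the third bounds the cost of each.

\begin{lemma}\label{lem:step}
Let $M$ be an evaluation of finite depth $d$, let $A_i\ker M\not\subseteq MX_d$, and put $M'=M+A_i$.
If $d=0$, then $\rank M'=\rank M+1$.
If $d>0$, then $\rank M'=\rank M$ and $d(M')<d$.
\end{lemma}

\begin{proof}
Write $A_i=bc^\top$, and take $x\in\ker M$ with $A_ix\notin MX_d$, scaled so that $c^\top x=1$.
Then $M'x=A_ix=b\notin MX_d$.
For $s\le d$ we have $x\in X_s$, and therefore
\[
  M'X_s=MX_s+\langle b\rangle,
\]
because both sides contain $b$ and they agree modulo $b$.
For $s=d$, this gives
\begin{equation}\label{eq:gain}
  \dim M'X_d=\dim MX_d+1,
\end{equation}
which settles the case $d=0$.

Let $d>0$.
For $s<d$ we have $x\in X_{s+1}$, so $b=A_ix\in MX_s$ and $M'X_s=MX_s$.
Thus $M$ and $M'$ have the same image and, by~\eqref{eq:chain}, the same subspaces $X_0,\dots,X_d$.
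Their kernels have equal dimension, but by~\eqref{eq:gain}, $X_d\cap\ker M'$ has smaller dimension than $X_d\cap\ker M=\ker M$.
Hence $\ker M'\not\subseteq X_d$.
\end{proof}

\begin{lemma}\label{lem:depth}
If $M$ is an evaluation with $\rank M=\rank A-j$ and $j\ge1$, then $d(M)+1\le n/j$.
\end{lemma}

\begin{proof}
Let $s\le d(M)$.
Then $\ker M\subseteq X_s$, so $\dim MX_s=\dim X_s-(n-\rank M)$.
By~\eqref{eq:weak} and~\eqref{eq:maps},
\[
  \dim X_{s+1}\le\dim MX_s+n-\rank A=\dim X_s-j.
\]
It follows that $0\le\dim X_{s+1}\le n-(s+1)j$ for every integer $s$ with $0\le s\le d(M)$.
\end{proof}

For the implementation, we update a generalized inverse of $M$ in the manner of Meyer~\cite{meyer}.
The formula we need is verified below.

\begin{lemma}\label{lem:cost}
After $O(n(n+m)^2)$ operations of preprocessing, each pass through Lines~2--3 takes $O((n+m)^2)$ operations.
\end{lemma}

\begin{proof}
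We keep a matrix $G$ with $MGM=M$.
The matrices $P=I_n-MG$ and $N=I_n-GM$ then satisfy $\ker P=\im M=\im MG$ and $\im N=\ker M$.
We also keep the three tables
\[
  PB,\qquad C^\top GB,\qquad C^\top N.
\]
For $M=A_0$, Gaussian elimination and matrix multiplication give these in $O(n(n+m)^2)$ operations.

\emph{Search.}
Put $K_{-1}=\emptyset$ and $K_s=\{i\in[m]\mid b_i\notin MX_s\}$.
These sets increase with $s$, and
\begin{equation}\label{eq:K}
  X_{s+1}=\{x\mid c_i^\top x=0\text{ for all }i\in K_s\}\qquad(s\ge-1).
\end{equation}
Suppose $\ker M\subseteq X_s$.
A vector $b\in\im M$ has the preimage $Gb+\ker M$, so it lies in $MX_s$ exactly when $Gb\in X_s$.
Therefore
\[
  K_s=\{j\mid Pb_j\ne0\}\cup\{j\mid c_i^\top Gb_j\ne0\text{ for some }i\in K_{s-1}\}.
\]
Thus breadth-first search produces $K_0,K_1,\dots$ while reading each table entry at most once.
We stop at the first $s$ for which one of the following occurs.
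\begin{itemize}
\item Some $i\in K_s$ has $c_i^\top N\ne0$.
Then $d(M)=s$ by~\eqref{eq:K}.
A scaled column $x$ of $N$ has $c_i^\top x=1$, so $A_ix=b_i\notin MX_s$ and $i$ is a valid choice in Line~3.
\item $K_s=K_{s-1}$.
Then $X_{s+1}=X_s\supseteq\ker M$, so $d(M)=\infty$ and $X=X_s$.
\end{itemize}

\emph{Update.}
In the first case, write $b=b_i$, $c=c_i$, and $M'=M+bc^\top$.
If $Pb=0$, let $u=0$.
Otherwise, let $u^\top$ be a scaled row of $P$ with $u^\top b=1$, and note that $u^\top M=0$.
Set
\[
  G'=(I_n-xc^\top)\,G\,(I_n-bu^\top)+xu^\top.
\]
Since $M'x=b$, we have $M'(I_n-xc^\top)=M$.
If $u=0$, then $M'G'M'=MGM'=M'$, as $MGb=b$.
Otherwise $u^\top M'=c^\top$ and $(I_n-bu^\top)M'=M$, so $M'G'M'=MGM+bc^\top=M'$.

Both $M'-M$ and $G'-G$ are sums of at most three outer products, whose vectors are obtained in $O(n^2)$ operations.
Adding an outer product to one factor of $MGB$, $C^\top GB$, or $C^\top GM$ changes that product by an outer product, found with two matrix--vector multiplications.
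Hence the tables are updated in $O((n+m)^2)$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:step}, the rank of $M$ never drops, and from a finite depth $d$ it rises within $d+1$ iterations.
So the depth is infinite once $\rank M=\rank A$.
While $\rank M=\rank A-j$ with $j\ge1$, Lemma~\ref{lem:depth} shows that the depth is finite and that at most $n/j$ iterations are spent at this rank.
The loop therefore ends with $\rank M=\rank A$ after at most
\[
  \sum_{j=1}^n\frac nj\le n(1+\ln n)
\]
iterations.
At that point $X=X_s=X_{s+1}$ for some $s$, and $\ker M\subseteq X$.
By~\eqref{eq:maps}, $A$ maps $X$ into $Y=MX$, and $\dim X-\dim Y=\dim\ker M=n-\rank A$.

Line~6 is carried out as follows.
Order the row indices by nondecreasing $p_i$, and take a basis of $Y^\perp$ whose first nonzero entries occupy distinct positions.
Let $S$ be the set of these positions, and form $U$ from $I_n$ by using each basis vector as the row indexed by its position.
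Likewise, order the column indices by nondecreasing $q_j$, take a basis of $X$ whose last nonzero entries occupy distinct positions, forming a set $T$, and use these vectors as the corresponding columns of $V$ in place of those of $I_n$.
In these orders, $U$ and $V$ are upper-triangular with nonzero diagonals.
They are thus nonsingular and upper-triangular along $(p,q)$.
Since $A$ maps $X$ into $Y$, we have $(UAV)[S,T]=O$, and
\[
  |S|+|T|=n-\dim Y+\dim X=2n-\rank A.
\]
By~\eqref{eq:K}, Lines~5--6 amount to Gaussian elimination and take $O(n^2(n+m))$ operations.
Lemma~\ref{lem:cost} now gives the total bound.
\end{proof}

\begin{example}
Let $e_1,\dots,e_5$ be the unit vectors of $\R^5$.
The robotic arm of~\cite[Example~4.3]{os} has $A_0=e_1e_1^\top+e_2e_2^\top+e_3e_3^\top$ and
\begin{gather*}
  A_1=(-e_1+e_2+e_3)(e_4-e_5)^\top,\quad A_2=e_2(e_4-e_5)^\top,\quad A_3=-e_3e_5^\top,\\
  A_4=-(e_4+e_5)e_1^\top,\quad A_5=-e_5(e_1+e_2)^\top.
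\end{gather*}
For $M=A_0$ we find $X_1=\langle e_3,e_4,e_5\rangle$ and $d(M)=1$.
As $A_2e_4\notin MX_1=\langle e_3\rangle$, we may add $A_2$.
The rank stays $3$, but the kernel now contains $e_4-e_2\notin X_1$, so the depth is $0$.
Adding $A_5$ raises the rank to $4$.
The new chain stops at $X=\langle e_3,e_4+e_5\rangle$, which contains the kernel $\langle e_4+e_5\rangle$, and $Y=\langle e_3\rangle$.
We obtain $U=I_5$ and $V=I_5+e_4e_5^\top$, with $S=\{1,2,4,5\}$ and $T=\{3,5\}$.
\end{example}

Theorem~\ref{thm:main} is now proved.
We add a consequence that connects it with the particular algorithm of Oki and Song.
That algorithm takes a minimizer $I\subseteq[m]$ of
\[
  r(I)=\rank\begin{pmatrix}A_0&B[I]\\ C[[m]\setminus I]^\top&O\end{pmatrix}.
\]
It eliminates $B[I]$ by row operations and $C[[m]\setminus I]^\top$ by column operations.
It then performs row elimination on the part of the transformed $A_0$ that lies in the resulting zero rows and zero columns.

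\begin{corollary}\label{cor:os}
We have $\min_Ir(I)=\rank A$, and a minimizer can be found in $O(n(n+m)^2\log n)$ operations.
If $A$ is singular, the three eliminations turn any minimizer into a vanishing pair in $O(n^2(n+m))$ operations.
\end{corollary}

\begin{proof}
Let $X(I)=\{x\mid c_i^\top x=0\text{ for all }i\notin I\}$ and $Y(I)=A_0X(I)+\im B[I]$.
Projecting the column space of the block matrix onto its lower block shows that $r(I)=n-\dim X(I)+\dim Y(I)$.
Since $A$ maps $X(I)$ into $Y(I)$, inequality~\eqref{eq:weak} gives $r(I)\ge\rank A$.
Equality holds for the complement $I$ of the final set $K_s$, for which $X(I)=X$ and $Y(I)\subseteq Y$.

For any $I$, the first elimination yields a basis of $(\im B[I])^\perp$ among the rows of $U$, and the second yields a basis of $X(I)$ among the columns of $V$.
The third extracts from those rows a basis of $Y(I)^\perp$.
The result is a zero block of $UAV$ whose dimensions sum to $2n-r(I)$.
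\end{proof}

\subsection{Modifying the DAE}

Let $f=0$ be structurally nonsingular, let $(p,q)$ be optimal for $(\mathrm D_f)$, and let $(U,V)$ be a vanishing pair of the system Jacobian $J$ that is upper-triangular along $(p,q)$.
With $D=\mathrm d/\mathrm dt$, put
\[
  U(D)=\bigl(U_{ia}D^{p_a-p_i}\bigr)_{ia},\qquad V(D)=\bigl(V_{bj}D^{q_j-q_b}\bigr)_{bj}.
\]
By triangularity, no nonzero entry has a negative exponent.
The same holds for $U^{-1}$ and $V^{-1}$, so both operators are invertible.
Following~\cite{os}, define $f'$ by substituting $x=V(D)y$ into $U(D)f$.
The solutions of $f=0$ and $f'=0$ then correspond one-to-one.

\begin{theorem}\label{thm:dae}
Under these assumptions, $\hat\delta_{f'}\le\hat\delta_f-(n-\trank UJV)<\hat\delta_f$.
\end{theorem}

The proof identifies the leading terms of $f'$, as in~\cite{os}, and then makes one dual step of the Hungarian method~\cite{kuhn}.

\begin{proof}
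The linearization of $f$ along a smooth function $x$ is the matrix $L_f$ of differential operators with entries $\sum_l(\partial f_a/\partial x_b^{(l)})D^l$.
Its $(a,b)$ entry has order at most $q_b-p_a$, and the coefficient of that order is $J_{ab}$.
Since $U(D)$ and $V(D)$ are linear, along $x=V(D)y$ we have
\[
  L_{f'}=U(D)\,L_f\,V(D).
\]
Under composition, order bounds add and the corresponding coefficients multiply.
Hence the $(i,j)$ entry of $L_{f'}$ has order at most $(p_a-p_i)+(q_b-p_a)+(q_j-q_b)=q_j-p_i$, and the coefficient of that order is $(UJV)_{ij}$.
As $y$ is arbitrary, $\sigma_{f'}(i,j)\le q_j-p_i$, with strict inequality if $(UJV)_{ij}\equiv0$.

K\H{o}nig's theorem~\cite{konig} states that the term-rank equals the least number of rows and columns covering all nonzero entries.
So there is a zero block $(UJV)[S,T]$ with $|S|+|T|=2n-\trank UJV$.
Increase $p_i$ by one for $i\in S$, and increase $q_j$ by one for $j\notin T$.
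The difference $q_j-p_i$ drops only on $S\times T$, and there it drops by one.
The new vectors are thus feasible for $(\mathrm D_{f'})$, with objective value $\hat\delta_f+n-|T|-|S|$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that a vanishing pair of a singular 1CM-matrix can be found by adding one coefficient matrix at a time, and that the depth of the kernel in a single chain of subspaces accounts for both correctness and running time.
This gives an elementary proof of the theorem of Oki and Song, with the bound $O(n(n+m)^2\log n)$.
As in their theorem, the bound counts exact arithmetic operations.
The bit complexity of the updates and their behavior in floating-point arithmetic remain to be examined.

\end{document}
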